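# Enlarge Your Battery! An Expectile Law for Recharge Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recharge game, two players move through a finite graph whose edges drain a battery or refill it to its capacity $C$. Larsen, Laursen, and Zimmermann observed that the optimal long-run average energy level is not monotone in $C$. We determine this function up to an additive constant for every feasible game, i.e., every game in which some capacity suffices to keep the energy non-negative. Each such game has a computable index $q$, which is a non-negative rational or $\infty$, and its optimal average is $C/(1+\sqrt q)+O(1)$.

The same index governs every non-decreasing cost of the energy level. If $0<q<\infty$, the optimal average cost is the expectile of order $1/(1+q)$ of the cost of a uniformly random level, up to $O(1/C)$ times the range of the cost. The hidden constants depend only on the game.

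We also show that the index can be approximated in pseudo-polynomial time, and computed in polynomial time for solitaire games. Finally, we bound the tradeoffs between capacity, memory, and average energy.

## 1 Introduction

A battery-powered controller must never run out of energy, whatever its environment does. If a high charge causes wear, it should also keep the battery low on average. The average-bounded recharge games of Larsen, Laursen, and Zimmermann [14] model both requirements. Player 0, the controller, and Player 1, the environment, build an infinite path in a graph. Every edge either consumes energy or refills the battery to its capacity $C$. Player 0 has to keep the level non-negative while minimizing its long-run average.

Consider the solitaire game of [14, Figure 3]. Its central vertex has a recharge loop and lies on two further cycles. The fast cycle consumes three units in four steps, and the slow one consumes one unit in three steps. For $C=1,2,3$, the optimal averages are $\frac34,\frac97,\frac35$.

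For large $C$, a pattern appears. To achieve the average $t$, Player 0 should cross the levels above $t$ on the fast cycle and those below $t$ on the slow one. She accumulates an excess of about $\frac43\cdot\frac{(C-t)^2}{2}$ and a deficit of about $3\cdot\frac{t^2}{2}$. These cancel when $(C-t)^2=\frac94t^2$, i.e., at $t=\frac25C$. For any other increasing cost of the level, the same calculation again involves only the ratio $\frac94$ of the two speeds.

We ask whether every recharge game is described by one such number. With two players, the calculation above breaks down. The players choose the cycles jointly, and the best moment to leave a cycle depends on what happens after later recharges. Indeed, comparing the optimal average with a threshold is ExpTime-complete [14].

**Our contribution.** We show that the answer is yes for every feasible game and all non-decreasing costs (Theorem 1). The game has a computable index $q\in\mathbb Q_{\ge0}\cup\{\infty\}$. If $0<q<\infty$, the optimal average cost is, up to $O(1/C)$ times the range of the cost, the value $t$ at which the area of the cost curve above $t$ is $q$ times the area below $t$. If $q=\infty$ or $q=0$, it lies between the costs of two levels at bounded distance from empty or full, respectively.

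Every possible index occurs in a game with at most four vertices. For solitaire games we give a formula for the index. For two-player games we prove a convergence rate with constants polynomial in the number of vertices and the largest weight, which yields an approximation algorithm (Theorem 3).

As consequences, the optimal average energy is $C/(1+\sqrt q)+O(1)$, and enlarging a sufficient battery lowers it by at most a constant. If $q>0$, the best average achievable with $m$ memory states lies $\Theta(\min(m,C))$ below the capacity.

**Related work.** Average-energy games were studied systematically in [4], and their lower-bounded variant was shown decidable in [2]. Recharge games are close to consumption games [5]. The tradeoffs considered here were exhibited by examples in [14], which leaves bounds on them for future work. The closest asymptotic result we know is due to Brázdil, Klaška, Kučera, and Novotný [6]. For one-player consumption systems, they compute the limit of the optimal consumption per step as $C\to\infty$ and prove an $O(1/C)$ rate. In their model there is no adversary, and the cost of a step does not depend on the level.

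Our proof uses Kohlberg's theorem on invariant half-lines [13] and a variant of energy progress measures [8]. The limit object resembles the piecewise linear value function of a one-clock priced timed game [3, 7], and we construct it from event to event, as in [11]. In a timed game, however, each location has its own rate and its owner chooses how long to wait. Here the rates are values of mean-payoff games, so we need a different bound on the number of events, as well as a uniform discretization bound.

## 2 Definitions

An *arena* $(V,V_0,V_1,E,v_I)$ is a finite directed graph without dead ends, with an initial vertex $v_I$ and a partition $V=V_0\uplus V_1$. Player $i$ picks the successor at vertices in $V_i$. Plays, strategies, and memory structures are as in [14].

A *recharge game* is an arena with a labeling $w\colon E\to-\mathbb N\cup\{\mathrm R\}$. It is a *solitaire* game if $V_1=\emptyset$. We write $n=|V|$ and let $W\ge1$ bound the absolute weights.

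Fix a capacity $C\in\mathbb N$. The *energy level* $\mathrm{EL}_C$ of a play starts at $C$. A recharge edge (label $\mathrm R$) resets it to $C$, and every other edge adds its weight. A strategy of Player 0 is *$C$-safe* if the level stays non-negative on all plays consistent with it. The game is *feasible* if there is a $C$-safe strategy for some $C$. In that case there is one for every $C\ge3nW$ [14, Corollary 2].

The *value* of a cost function $g\colon\{0,\dots,C\}\to\mathbb R$ is
$$\mathrm{val}(g)=\inf_\sigma\ \sup_{v_0v_1\cdots}\ \limsup_{m\to\infty}\frac1m\sum_{i<m}g(\mathrm{EL}_C(v_0\cdots v_i)),$$
where $\sigma$ ranges over the $C$-safe strategies and $v_0v_1\cdots$ over the plays consistent with $\sigma$. The value is monotone in $g$ and commutes with increasing affine maps. The *optimal average energy* $\mathrm{AE}(C)$ is the value of the identity.

The *configuration graph* consists of the pairs $(v,e)$ of a vertex and a level from which Player 0 can keep the level non-negative forever. Player 1 cannot leave this graph, and safe strategies do not leave it. Charging $g(e)$ for each step from $(v,e)$ gives a finite mean-payoff game, so positional determinacy [10] yields the following.

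**Lemma 1.** *Let $t=\mathrm{val}(g)$ be finite. On the configuration graph, Player 0 has a positional strategy under which every reachable cycle has mean cost at most $t$. Player 1 has one under which every reachable cycle has mean cost at least $t$.*

Write $x^+=\max(x,0)$. For $0<q<\infty$, let $\mathrm{ex}_q(g)$ be the unique $t$ with
$$\sum_{e=0}^C(g(e)-t)^+=q\sum_{e=0}^C(t-g(e))^+ .$$
This is the *expectile* [15] of order $1/(1+q)$ of the cost of a uniformly random level.

## 3 Finding the Limit of a Recharge Game

In this section, we prove our main theorem.

**Theorem 1.** *For every feasible recharge game there are a computable $q\in\{0,\infty\}\cup\big(\mathbb Q\cap[\frac1{nW},nW]\big)$ and a constant $K\in\mathbb N$ such that the following holds for all $C\ge K$ and all non-decreasing $g\colon\{0,\dots,C\}\to\mathbb R$.*

1. *If $0<q<\infty$, then $|\mathrm{val}(g)-\mathrm{ex}_q(g)|\le K\cdot(g(C)-g(0))/C$.*
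2. *If $q=\infty$, then $g(0)\le\mathrm{val}(g)\le g(K)$.*
3. *If $q=0$, then $g(C-K)\le\mathrm{val}(g)\le g(C)$.*

We call $q$ the *index* of the game. Let $h_C$ be the indicator function of the levels above $C/2$. In all three cases,
$$\lim_{C\to\infty}\mathrm{val}(h_C)=\frac1{1+q}.\tag{1}$$
Thus the index is unique. It is the best limiting ratio that Player 0 can enforce between the time spent in the lower half of the battery and the time spent in the upper half.

The idea of the proof is as follows. Between two recharges, the game can be solved by induction on the level. Subsection 3.1 shows that over a range of levels where the costs are monotone and have one sign, this induction depends only on the sum of the costs, up to a bounded error. Subsection 3.2 uses this to reduce the question whether $\mathrm{val}(g)\le t$ to a homogeneous piecewise linear condition on the two areas above and below $t$. Subsection 3.3 derives the theorem.

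### 3.1 Flows of Min-max Functions

A *min-max function* $F\colon\mathbb R^N\to\mathbb R^N$ has the form
$$F(x)_i=\min_{D\in\mathcal D_i}\ \max_{(j,k)\in D}\ (x_j+k),$$
where all sets are finite and non-empty, and the $k$ are integers with $|k|\le\kappa$ for some $\kappa\ge1$. By distributivity, every finite nesting of minima and maxima can be written this way.

For real $a$, let $F_a$ be obtained by replacing each $k$ by $ak$. Every $F_a$ is monotone and commutes with adding a constant to all coordinates. Hence it is non-expansive in the maximum norm. Let $Z$ be the set of fixed points of $F_0$.

Kohlberg's theorem [13] (see also [1, Section 2.2]) provides, for every min-max function, vectors $b,\eta$ with $F(b+s\eta)=b+(s+1)\eta$ for all $s\ge0$. Then $\eta=\lim_m F^m(x)/m$ for every $x$, and $\eta$ is the value vector of the mean-payoff game described by $F$. So $\eta$ is computable, and its entries lie in the finite set $S$ of fractions in $[-\kappa,\kappa]$ with denominator at most $N$ [10, 16].

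We will concatenate such half-lines. The next lemma bounds how many are needed.

**Lemma 2.** *Consider at most $N$ continuous functions $f_i$ on $[0,T]$, each with finitely many affine pieces, whose slopes lie in a finite set $S$. Assume that for every $u\in(0,T)$ and every $i$, there is a $j$ with $f_j(u)=f_i(u)$ whose left slope at $u$ is at least the right slope of $f_i$ at $u$. Then $[0,T]$ splits into at most $(2N^2+1)^{|S|}$ intervals on which all $f_i$ are affine.*

*Proof.* We use induction on $|S|$. The claim is trivial if there are no functions. Let $r=\max S$, and call a line of slope $r$ *used* if some $f_i$ runs along it for a positive time. The earliest time at which a function runs along a used line is $0$, since otherwise the assumption yields a function that runs along it earlier. Hence there are at most $N$ used lines.

As $f_i(u)-ru$ is non-increasing, $f_i$ meets each used line in an interval, which may be empty or a point. The endpoints of these intervals cut $[0,T]$ into at most $2N^2+1$ parts. In the interior of a part, every function either follows a used line or avoids all of them. The functions of the second kind satisfy the assumption among themselves, and their slopes lie in $S\setminus\{r\}$. Apply the induction hypothesis to them. ∎

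**Lemma 3.** *For every min-max function $F$ there are a map $\Phi\colon\mathbb R_{\ge0}\times Z\to Z$, called its flow, and a constant $K_F$ with the following properties.*

1. *For all $z\in Z$ and all monotone sequences $a_1,\dots,a_m$ in $[0,1]$,*
$$\|F_{a_m}\circ\dots\circ F_{a_1}(z)-\Phi(a_1+\dots+a_m,z)\|\le K_F .$$
2. *The graph of $\Phi$ is a computable finite union of rational polyhedral cones.*

*Proof.* **Localization.** Let $z\in Z$. A *class* of $z$ is a maximal set of coordinates on which $z$ is constant. Define $F^z$ as follows: in coordinate $i$, delete every $D$ that contains a pair $(j,k)$ with $z_j>z_i$, and delete from the remaining sets all pairs with $z_j<z_i$. Since $F_0(z)_i=z_i$, some $D$ remains and none becomes empty.

The function $F^z$ depends only on the order type of $z$ and acts separately on each class. So it commutes with adding vectors that are constant on classes. Moreover, for $a\ge0$,
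$$F_a(x)=F^z_a(x)\quad\text{if } x_j-x_i\ge2\kappa a\text{ whenever }z_j>z_i,\tag{2}$$
because then every term from a higher class is at least every term from a lower class.

For each order type, fix Kohlberg vectors $b$ and $\eta=\eta(z)$ of $F^z$. Fix also a vector $d$ that is constant on classes and rises by $2\kappa+2\|b\|$ from each class to the next. Let $\tau(z)\in(0,\infty]$ be the first time $u$ at which two coordinates from different classes of $z$ coincide in $z+u\eta$. For $0\le u\le\tau(z)$ and $0\le a\le1$, we claim that
$$F_a(z+u\eta+d+ab)=z+(u+a)\eta+d+ab\qquad\text{and}\qquad z+u\eta\in Z.\tag{3}$$
Indeed, for $a>0$ we have $F^z_a(ab+u\eta)=aF^z(b+\frac ua\eta)=ab+(u+a)\eta$. Letting $a\to0$ gives $F_0^z(u\eta)=u\eta$. Now add $z+d$, respectively $z$, and apply (2).

**Construction.** The trajectory $\Phi(\cdot,z)$ follows the *segment* $z+u\eta(z)$ until time $\tau(z)$ and then restarts from $z'=z+\tau(z)\eta(z)$. We show that every class $J$ of $z'$ satisfies
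$$\max_{j\in J}\eta(z')_j\le\max_{j\in J}\eta(z)_j.\tag{4}$$
For $\lambda>0$, the vector $\lambda z$ has the same order type as $z$, and $\tau(\lambda z)=\lambda\tau(z)$. With $y=d+b$, equation (3) therefore gives $F(\lambda z'+y)=\lambda z'+y+\eta(z)$. For large $\lambda$, equation (2) for $z'$ turns this into $F^{z'}(y)=y+\eta(z)$. By monotonicity, the iterates of $F^{z'}$ grow on $J$ at rate at most $\max_{j\in J}\eta(z)_j$, which is (4).

By (4), Lemma 2 applies to the coordinates of any finite number of initial segments. On an interval where all coordinates are affine, each pair of coordinates causes at most one restart. So every trajectory has at most $B=N^2(2N^2+1)^{|S|}$ segments. In particular, $\Phi(u,z)$ is defined for all $u$. By construction, $\Phi$ is positively homogeneous in $(u,z)$ and $\kappa$-Lipschitz in $u$.

**Item 1.** Let $\beta$ bound $\|b\|+\|d\|$ over all order types. Put $u_k=a_1+\dots+a_k$ and $a_{m+1}=a_m$. Let $b^k,d^k,\eta^k$ belong to the half-open segment containing time $u_k$, and set
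$$y^k=\Phi(u_k,z)+d^k+a_{k+1}b^k .$$
By (3), $F_{a_{k+1}}(y^k)=y^k+a_{k+1}\eta^k$. If $u_k$ and $u_{k+1}$ lie in the same segment, this differs from $y^{k+1}$ by at most $|a_{k+2}-a_{k+1}|\beta$. These errors sum to at most $\beta$, as the sequence is monotone. For each of the at most $B$ other indices, the difference is at most $2\kappa+2\beta$. Since the maps are non-expansive, the errors add up, and $K_F=3\beta+2B(\kappa+\beta)$ suffices.

**Item 2.** Item 1 and homogeneity give
$$\Phi(u,z)=\lim_{\lambda\to\infty}F^{\lfloor\lambda u\rfloor}(\lambda z)/\lambda.\tag{5}$$
So $\Phi$ is non-expansive in $z$, and its graph is closed.

Fix a sequence of at most $B$ order types. Consider the statement that the trajectory from $z$ runs through segments of these types and is at $y$ at time $u$. It is a Boolean combination of homogeneous rational linear inequalities in $u,z,y$, and the durations of the segments. Eliminating the durations presents the graph as a finite union of solution sets of such inequalities. As the graph is closed, we may discard the empty sets and make all inequalities weak. ∎

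By (5), $\Phi(u,\cdot)$ is also monotone and commutes with adding constants, and $\Phi(s,\Phi(u,z))=\Phi(u+s,z)$. To handle starting points outside $Z$, let $P=F_0^N$.

**Remark 1.** *If $F_0(y)\le y$ or $F_0(y)\ge y$, then $P(y)\in Z$. Furthermore, every composition of at least $N$ maps $F_a$ with $|a|\le1$ sends $y$ and $P(y)$ to points at distance at most $2\kappa N$.*

Indeed, for each $\theta$, the sets $\{j\mid F_0^m(y)_j\ge\theta\}$ form a monotone chain in which each set determines the next. The chain is therefore constant from $m=N$ on. For the second claim, both orbits are within $\kappa N$ of $P(y)$ after $N$ steps.

### 3.2 Certificates for Recharge Games

Fix a recharge game. A *price function* is a non-decreasing map $p\colon\{0,\dots,C\}\to[-1,1]$, for any $C$. Its two areas are
$$X(p)=\sum_e p(e)^+\qquad\text{and}\qquad Y(p)=\sum_e(-p(e))^+ .$$
A level $e$ is *high* if $p(e)>0$, and *low* otherwise. Let $N=nW+n+1$. We call $p$ *proper* if it has at least $N$ levels of each kind.

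**Phase games.** A *burst* is a path that follows edges of weight zero until one of three things happens: it takes an edge of negative weight, it takes a recharge edge, or it closes a cycle of zero edges. In the last case it is a *stall*. A burst has between $1$ and $n$ edges, so the bursts from a vertex form a finite game tree.

A *scheme* consists of a set $U\subseteq V$ containing $v_I$, a strict linear order $\prec$ on $U$, credits $\pi\colon U\to\mathbb R_{\ge0}$, and a penalty $M\ge\max\pi$.

The *phase game* of $v\in U$ starts in $v$ at level $C$ and is played burst by burst. For a burst of $k$ edges that starts at level $e$, Player 0 pays $k\cdot p(e)$. The game ends at the first recharge, stall, or negative level. Player 0 then additionally pays

- $\pi(v')$ for a recharge into $v'\in U$, provided it is taken from a low level or $v'\prec v$;
- $0$ for a stall at a low level;
- the penalty $M$ in all other cases.

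Let $T_v(p)$ be the value of this finite game.

We express $T_v(p)$ by a min-max function $F$ with $\kappa=n$. Its $N$ coordinates are the pairs $(v,c)$ with $v\in V$ and $0\le c<W$, and the *terminal* coordinates $\bar v$, for $v\in V$, and $\circ$. Put $F(x)_j=x_j$ for terminal $j$, and $F(x)_{(v,c)}=x_{(v,c-1)}$ for $c\ge1$. Let $F(x)_{(v,0)}$ be the minimax value of the tree of bursts from $v$, where a burst with $k$ edges ending in $v'$ is worth

- $k+x_{(v',c-1)}$ if its last edge has weight $-c<0$;
- $k+x_{\bar v'}$ if its last edge recharges;
- $k+x_\circ$ if it is a stall.

Let $x$ be the vector with entry $\pi(v')$ at $\bar v'$ for $v'\in U$, entry $0$ at $\circ$, and entry $M$ elsewhere. Let $\rho_v$ overwrite with $M$ the coordinate $\circ$ and the coordinates $\bar v'$ with $v'\succeq v$.

Starting from $x$, apply $F_{p(0)},F_{p(1)},\dots,F_{p(C)}$ in this order, and insert $\rho_v$ between the low and the high levels. By induction, after level $e$ the coordinate $(v',c)$ holds the value of the phase game of $v$ from vertex $v'$ at level $e-c$, or $M$ if $e-c<0$. Thus $T_v(p)$ is the coordinate $(v,0)$ of the result.

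Let $\Phi^+$ and $\Phi^-$ be the flows of $F$ and $F_{-1}$, which have the same set $Z$. Define
$$T^\infty_v(X,Y)=\Phi^+\Big(X,\ P\big(\rho_v(\Phi^-(Y,P(x)))\big)\Big)_{(v,0)} .$$
Remark 1 covers both uses of $P$. First, $F_0(x)\le x$. Second, $P$ and $\Phi^-$ do not change terminal coordinates, so $\rho_v$ only raises terminal coordinates of a fixed point of $F_0$. The resulting vector $y$ therefore satisfies $F_0(y)\ge y$.

Let $K_0=K_F+K_{F_{-1}}+4nN$. Applying Lemma 3 and Remark 1 to the low and then to the high levels gives
$$|T_v(p)-T_v^\infty(X(p),Y(p))|\le K_0\tag{6}$$
for every proper $p$ and every scheme.

**The index.** Let $\Gamma$ be the set of triples $(X,Y,\varepsilon)\in\mathbb R^3_{\ge0}$ for which some scheme satisfies
$$T_v^\infty(X,Y)\le\pi(v)+\varepsilon\quad\text{and}\quad M\ge\pi(v)+X+nY\qquad\text{for all }v\in U .$$
There are finitely many choices of $(U,\prec)$. Finite unions of rational polyhedral cones are effectively closed under products, intersections, and projections. So $\Gamma$ is a computable union of this kind, by Lemma 3.

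Compute finitely many rational generators for each of its cones. Define $q$ as the largest ratio $X/Y$ among the generators $(X,Y,0)$ with $X>0$. Here $X/0=\infty$, and $q=0$ if there is no such generator. The definition gives two facts.

- **(A)** If $q<\infty$, there is an $H\ge0$ such that $X\le qY+H\varepsilon$ holds for all generators, and hence on $\Gamma$.
- **(B)** If $0<q<\infty$, then $(qY,Y,0)\in\Gamma$ for all $Y\ge0$. If $q=\infty$, then $(X,0,0)\in\Gamma$ for all $X\ge0$.

The next two lemmas relate $\Gamma$ to the game.

**Lemma 4.** *If $p$ is proper and $\mathrm{val}(p)\le0$, then $(X(p),Y(p),K_0)\in\Gamma$.*

*Proof.* Take Player 0's strategy $\sigma$ from Lemma 1 and consider the graph of configurations reachable under it. All its cycles have non-positive price. Let $U$ be the set of $v$ such that $(v,C)$ belongs to this graph. Let $\pi(v)\ge0$ be the largest price of a finite, possibly empty, path from $(v,C)$.

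No cycle consists of high configurations only. So we can choose $\prec$ such that $v'\prec v$ whenever a non-empty path of high configurations leads from $(v,C)$ to $(v',C)$. Let $M=\max\pi+X(p)+nY(p)$.

Suppose Player 0 follows $\sigma$ in the phase game of $v$. The level stays non-negative. A stall closes a cycle, so it happens at a low level. A recharge leads into $U$, and it respects $\prec$ if it is taken from a high level. Hence she never pays the penalty, and by the definition of $\pi$ her total payment is at most $\pi(v)$. Now apply (6). ∎

**Lemma 5.** *Let $p$ be proper with $(X(p),Y(p),\varepsilon)\in\Gamma$. If $p$ equals $1$ on at least $2nW(K_0+\varepsilon)$ levels, then $\mathrm{val}(\min(p,\frac12))\le0$.*

*Proof.* Take a scheme witnessing membership in $\Gamma$, and let $\delta=K_0+\varepsilon$. By (6), $T_v(p)\le\pi(v)+\delta$ for all $v\in U$. A phase has at most one burst per level, so its bursts cost at least $-nY(p)$ in total. An outcome with the penalty therefore costs at least $\pi(v)+X(p)>\pi(v)+\delta$. So optimal strategies in the phase games avoid the penalty.

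Player 0 starts with an optimal strategy for the phase game of $v_I$. After a recharge into $v'$, she switches to the phase game of $v'$. After a stall, she erases the cycle just closed from her record of the phase and continues from the resulting earlier position. This strategy is $C$-safe. The erased cycles lie at low levels, so their price is non-positive.

Without these cycles, a completed phase from $v$ to $v'$ has price at most $\pi(v)-\pi(v')+\delta$. Among any $n$ consecutive phases, one ends at a low level, since otherwise the starting vertex would decrease $n$ times in $\prec$. That phase takes at least $2n\delta$ steps from levels where $p=1$. Replacing $p$ by $\min(p,\frac12)$ saves at least $n\delta$ on it, which pays for the errors of all $n$ phases.

The credits telescope, and the record of the unfinished phase has bounded length. So the prices of all play prefixes under $\min(p,\frac12)$ are bounded from above. ∎

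### 3.3 From Certificates to Expectiles

**Lemma 6.** *Let $q<\infty$. There is a constant $K_1$ such that the following holds for every price function $p$.*

1. *If $\mathrm{val}(p)\le0$, then $X(p)\le qY(p)+K_1$.*
2. *If $q>0$ and $X(p)\le qY(p)-K_1$, then $\mathrm{val}(p)\le0$.*

*Proof.* Let $L=\lceil\max(2nWK_0,N,qN)\rceil$ and $K_1=2(1+q)L+HK_0$.

For item 1 we may assume $X(p)>2N$. Lower $p$ to $-1$ on the bottom $N$ levels. The result is proper and has value at most $0$, and each area changes by at most $N$. Lemma 4 and (A) give $X(p)-N\le q(Y(p)+N)+HK_0$.

For item 2, note that $Y(p)>L$, so there are more than $L$ levels. Obtain $p'$ from $p/2$ by raising it to $1$ on the top $L$ levels. This changes each area by at most $L$, so $X(p')\le qY(p')$. By continuity, there is a $\theta\in[0,1)$ such that $p''=(1-\theta)p'+\theta$ satisfies $X(p'')=qY(p'')$.

Since $p''=1$ on $L\ge N$ levels and $Y(p'')\ge L/q\ge N$, the function $p''$ is proper. Lemma 5 and (B) give $\mathrm{val}(\min(p'',\frac12))\le0$. The claim follows from $p/2\le\min(p'',\frac12)$. ∎

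*Proof of Theorem 1.* Let $C\ge3nW$, so that $g(0)\le\mathrm{val}(g)\le g(C)$.

**Case $0<q<\infty$.** Constant functions are trivial, so assume $g(0)=0$ and $g(C)=1$. For $t\in[0,1]$, the function $g-t$ is a price function. The quantity $X(g-t)-qY(g-t)$ vanishes at $t=\mathrm{ex}_q(g)$ and decreases in $t$ at rate at least $\min(1,q)\,C$. Put $\zeta=K_1/(\min(1,q)\,C)$.

Item 1 of Lemma 6, with $t=\mathrm{val}(g)$, yields $\mathrm{val}(g)\ge\mathrm{ex}_q(g)-\zeta$. Item 2, with $t=\mathrm{ex}_q(g)+\zeta$, yields $\mathrm{val}(g)\le t$ if $t\le1$. For $t>1$ this bound is trivial.

**Case $q=\infty$.** Let $p$ be $0$ on the bottom $N$ levels and $1$ elsewhere. For $C\ge2N+2nWK_0$, Lemma 5 and (B) give $\mathrm{val}(p/2)\le0$. As $g\le g(N)+(g(C)-g(N))\cdot p$, we get $\mathrm{val}(g)\le g(N)$.

**Case $q=0$.** Let $k=\lfloor K_1\rfloor+1$ and $C\ge k+nkW$. Let $p$ be $1$ on the top $k$ levels and $-1$ elsewhere. By Lemma 6, $\mathrm{val}(p)>0$.

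Under Player 1's strategy from Lemma 1, every reachable simple cycle has positive price. It has between $1$ and $nk$ high configurations, and hence fewer than $nk$ low ones. So it stays above level $C-k-nkW$. Every configuration that is visited infinitely often lies on such a cycle. Thus $\mathrm{val}(g)\ge g(C-k-nkW)$.

**Range of $q$.** Let $0<q<\infty$ and let $C$ be large. By (1), which is now proved, $0<\mathrm{val}(h_C)<1$. Playing the two strategies of Lemma 1 for $h_C$ against each other yields a simple cycle of exactly this mean cost. It visits both halves, so it contains a recharge. It therefore has at least $C/(2W)$ configurations in the upper half, and it has at most $n(C/2+1)$ in the lower half. By (1), $q\le nW$.

Under Player 1's strategy alone, every reachable simple cycle has between $1$ and $n(C/2+1)$ configurations in the upper half. By (1), it has at most $(q+o(1))nC/2$ in the lower half. If $q<1/(nW)$, all these cycles stay above level $\gamma C$ for a fixed $\gamma>0$. Then the indicator function of the levels above $\gamma C$ has value $1$. This contradicts the first case, as its expectile is bounded away from $1$. ∎

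## 4 Finding the Index of a Recharge Game

We now turn to the following problem, for which Section 3 gives an effective but expensive procedure.

**Problem 1.** Computing the index.
**Input:** A feasible recharge game.
**Question:** What is its index?

### 4.1 Small Games and Solitaire Games

Throughout this subsection we read off the index from (1), as the ratio of the times spent in the lower and upper halves.

**Remark 2.** *Every $q\in\mathbb Q_{\ge0}\cup\{\infty\}$ is the index of a game with at most four vertices.*

A single recharge loop has index $0$. A loop of weight $-1$, which Player 0 may leave for a loop of weight $0$, has index $\infty$.

For $q=a/b$ with positive integers $a,b$, let $v_I\in V_0$ have a recharge loop and a zero edge to a vertex $v$. From $v$, two paths of length two lead back to $v_I$ and consume $a$ and $b$, respectively. Give $v$ to Player 0 if $a\ge b$, and to Player 1 otherwise. In both cases, its owner does best to consume $a$ in the upper half and $b$ in the lower half. Player 0 does best to recharge only when the battery is nearly empty. Up to constants, the two halves then take $3C/(2a)$ and $3C/(2b)$ steps.

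**Remark 3.** *Problem 1 is at least as hard as computing the value of a mean-payoff game.*

Take a mean-payoff game with positive integer weights and value $\nu\ge1$, where Player 0 maximizes. Replace each edge of weight $c$ by a path of two edges of weight $-c$. At every middle vertex, let Player 0 move at no cost to a new vertex of hers, which has a loop of weight $-1$ and a recharge edge to $v_I$.

Optimal mean-payoff strategies show that she can cross the upper half in $C/(2\nu)+O(1)$ steps, and that Player 1 can prevent a faster crossing. The lower half takes at most $C/2+O(1)$ steps, and the new loop attains this. So the index is $\nu$.

For solitaire games, the calculation from the introduction is valid in general. The *rate* of a cycle without recharge edges is its consumption divided by its length. Call a pair $(\gamma,\gamma')$ of such simple cycles *usable* if

- $\gamma$ has positive rate and is reachable from $v_I$;
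- $\gamma'$ is reachable from $\gamma$ without recharging;
- $\gamma'$ has rate zero, or some path from $\gamma'$ to $\gamma$ contains a recharge edge.

**Theorem 2.** *The index of a feasible solitaire game is the maximum of $\mathrm{rate}(\gamma)/\mathrm{rate}(\gamma')$ over the usable pairs, and $0$ if there are none. It can be computed in polynomial time.*

*Proof.* Let $q^*$ be the claimed value. Given a usable pair, Player 0 repeats $\gamma$ down to level $C/2$ and moves to $\gamma'$. If $\gamma'$ has rate zero, she stays there. Otherwise she repeats it until the level drops below $4nW$ and returns to $\gamma$ through a recharge. The connecting paths have fewer than $2n$ edges, so $q\ge q^*$.

For the converse, let $q>0$ and $q^*<\infty$, and let $C$ be large. An optimal positional play for $h_C$ ends in a cycle of configurations that visits the lower half. Every descent into the lower half passes a cycle of positive rate. As $q^*<\infty$, no cycle of rate zero follows before the next recharge. So the optimal cycle contains a recharge, and we cut it at its recharges.

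Consider a part that reaches the lower half. Decompose its upper and its lower portion into simple cycles and one simple path each. Let $\gamma$ be the fastest cycle of the upper portion. Let $\gamma'$ be the slowest cycle of the lower portion, or $\gamma$ if there is none. This pair is usable. The upper portion has at least $C/(2\,\mathrm{rate}(\gamma))-O(1)$ steps, and the lower one has at most $C/(2\,\mathrm{rate}(\gamma'))+O(1)$. Summing over all parts gives $q\le q^*$.

To compute $q^*$, find the extremal rates in each strongly connected component of the recharge-free subgraph with Karp's algorithm [12], and test all pairs of components. ∎

### 4.2 Approximating the Index

The constant $K$ obtained in Section 3 is very large. We can make it polynomial at the price of a slower rate.

**Theorem 3.** *There is a polynomial $Q$ such that, for every feasible game and every $C\ge Q(n,W)^3$, the three estimates of Theorem 1 hold with $K$ replaced by $\lfloor Q(n,W)\,C^{2/3}\rfloor$. The index can be approximated within a factor $1+\varepsilon$ in time polynomial in $n$, $W$, and $1/\varepsilon$.*

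To avoid paying for every segment of the flow, we smooth it by an inf-convolution, a standard device for Hamilton–Jacobi equations. The resulting rate $C^{-1/3}$ has the same exponent as the homogenization estimate of Capuzzo-Dolcetta and Ishii [9].

**Lemma 7.** *In item 1 of Lemma 3, $K_F$ can be replaced by $\mathrm{poly}(N,\kappa)\cdot m^{2/3}$.*

*Proof.* The map $x\mapsto-F(-x)$ is also a min-max function, and by (5) its flow is $-\Phi(u,-z)$. So it suffices to bound the orbit from above.

Let $\delta=m^{2/3}$ and $\ell=N+\lceil m^{1/3}\rceil$. Both the orbit and the flow stay within $\kappa m$ of $z$, so we may assume $m\ge\ell$. Split the steps into *windows* of between $\ell$ and $2\ell$ steps. The *duration* of a window is the sum of its $a_k$.

**Smoothing.** For $u\ge2\kappa\delta$, define coordinatewise
$$\Psi(u)=\min_{u'\ge0}\Big(\Phi(u',z)+\frac{(u-u')^2}{2\delta}\Big).$$
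Only $|u-u'|\le2\kappa\delta$ matters, so $\Psi$ is a minimum of translates of the trajectory. Hence $\Psi$ is $\kappa$-Lipschitz and within $\kappa^2\delta$ of $\Phi(\cdot,z)$. By monotonicity,
$$F_0(\Psi(u))\le\Psi(u)\qquad\text{and}\qquad\Phi(s,P(\Psi(u)))\le\Psi(u+s)\quad\text{for } s\ge0.\tag{7}$$
Moreover, $\Psi_i(u)-u^2/(2\delta)$ is concave. So on an interval of length $m$, the derivative $\Psi_i'$ has total variation at most $\Theta=2m/\delta+2\kappa$.

At almost every time, $\Psi$ is differentiable and equal coordinates have equal derivatives. Lay the windows out consecutively from a time $u_0\in[2\kappa\delta,2\kappa\delta+1]$, chosen so that every window starts at such a time.

**One window.** Let a window start at $u$ and have duration $\Delta$. Put $x=\Psi(u)$, $r=\Psi'(u)$, and
$$\omega=\max\{(x+\Delta r)_j-(x+\Delta r)_i\mid x_j\le x_i\}\ge0 .$$
We claim that the window maps $x$ to at most $x+\Delta r+N\omega+O(\kappa N^2)$.

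Let $y=P(x)\in Z$. Each $y_i$ equals some $x_j\le x_i$, and we put $r'_i=r_j$. Then $r'$ is constant on the classes of $y$, and $P(x+sr)=y+sr'$ for small $s>0$. Applying $P$ to the second inequality in (7) gives $y+s\eta(y)\le y+sr'+o(s)$. So $\eta(y)\le r'$, and the inequality $F^y(b)\le b+r'$ has a solution $b$. After fixing the minimizing sets $D$, this is a feasible system of difference constraints with constants of absolute value at most $2\kappa$. Hence we can take $\|b\|\le2\kappa N$.

Let $d$ be constant on the classes of $y$, vanish on the lowest one, and rise by $\omega+2\kappa+2\|b\|$ from each class to the next. By (2), for $0\le s\le\Delta$ and $0\le a\le1$,
$$F_a(y+sr'+d+ab)\le y+(s+a)r'+d+ab .$$
As in the proof of Lemma 3, the window therefore maps $y$ to at most $y+\Delta r'+d+3\|b\|$. The claim follows from $y+\Delta r'\le x+\Delta r+\omega$ and Remark 1.

**Summation.** The linearization errors $\|\Psi(u+\Delta)-x-\Delta r\|$ of all windows sum to at most $2\ell N\Theta$. Up to twice this error, $\omega$ is at most $0$ or at most $f(u+\Delta)$ for some difference $f=\Psi_j-\Psi_i$ with $f(u)\le0<f(u+\Delta)$.

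Fix $f$ and consider the windows in which it crosses zero in this way. In each of them, $f(u+\Delta)$ is at most $2\ell$ times the supremum of $f'$ on the window. Between two such windows, $f'$ is negative somewhere. So these suprema sum to at most the total variation of $f'$ plus $2\kappa$, which is at most $2\Theta+2\kappa$.

Passing from $\Phi$ to $\Psi$ at the start and back at the end costs $O(\kappa^2\delta)$. By monotonicity, all errors add up. Their sum is $\mathrm{poly}(N,\kappa)\cdot(\delta+m/\ell+\ell\Theta)=\mathrm{poly}(N,\kappa)\cdot m^{2/3}$. ∎

*Proof of Theorem 3.* First we show that (A) holds with $H=2nW$. Let $q<\infty$ and $(X,Y,\varepsilon)\in\Gamma$ with $X>2nW\varepsilon$. For large $\lambda$, let $L=\lceil2nW(K_0+\lambda\varepsilon)\rceil$, so that $L<\lambda X$. For a suitable capacity, there is a proper $p$ with areas $\lambda X$ and $\lambda Y$ that equals $1$ on $L$ levels and is at most $\frac12$ elsewhere. Lemmas 5 and 6 give $\lambda X-L/2\le q\lambda Y+K_1$. Letting $\lambda\to\infty$ yields $X\le qY+nW\varepsilon$.

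Now fix $C$. By Lemma 7, estimate (6) holds for this capacity with $K_0=\mathrm{poly}(n,W)\cdot C^{2/3}$. The proofs of Lemmas 4–6 and of the three cases of Theorem 1 never change the capacity, so they apply with this $K_0$. They multiply it only by polynomials in $n$, $W$, $H$, and, for $0<q<\infty$, in $q$ and $1/q$. All of these are at most $2nW$, which proves the first claim.

Consequently, $\mathrm{val}(h_C)$ is within $\mathrm{poly}(n,W)\cdot C^{-1/3}$ of $1/(1+q)$. As $q\in\{0,\infty\}\cup[\frac1{nW},nW]$, a capacity polynomial in $n$, $W$, and $1/\varepsilon$ separates the three cases and determines $q$ within a factor $1+\varepsilon$. Finally, $\mathrm{val}(h_C)$ is the value of a mean-payoff game with at most $n(C+1)$ vertices and weights $0$ and $1$. It is computable in time polynomial in $nC$ [16]. ∎

## 5 Tradeoffs in Recharge Games

In this section, we bound the two tradeoffs illustrated in [14, Section 5]. Fix a feasible game with index $q$. Let $\alpha=1/(1+\sqrt q)$, with $\alpha=0$ for $q=\infty$. All hidden constants depend only on the game.

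**Corollary 1.** *$\mathrm{AE}(C)=\alpha C+O(1)$ for all $C$ that admit a $C$-safe strategy.*

*Proof.* For $q\in\{0,\infty\}$ this is immediate from Theorem 1. Otherwise, let $t$ be the expectile $\mathrm{ex}_q$ of the identity. The sum $\sum_e(e-t)^+$ lies between $\frac12(C-t)^2$ and $\frac12(C-t+1)^2$. The sum $\sum_e(t-e)^+$ lies between $\frac12t^2$ and $\frac12(t+1)^2$. Hence $C-t\le\sqrt q\,(t+1)$ and $\sqrt q\,t\le C-t+1$, so $|t-\alpha C|\le1$. Now apply Theorem 1. ∎

The tradeoff curve thus stays in a strip of constant width around a line of non-negative slope. Growth rates such as $\log C$ or $\sqrt C$ do not occur, and enlarging a sufficient battery lowers the optimal average by at most a constant.

By Remark 2, the possible slopes are exactly $0$ and the numbers $1/(1+\sqrt q)$ with rational $q\ge0$. They can be irrational: $q=2$ gives $\sqrt2-1$. For the introductory example, Theorem 2 confirms the index $\frac94$ and the slope $\frac25$.

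Next, let $\mathrm{AE}_m(C)$ be the best average guaranteed by a $C$-safe strategy with at most $m$ memory states.

**Corollary 2.** *For $m,C>3nW$,*
$$(1-\alpha)\min(m,C)-O(1)\ \le\ C-\mathrm{AE}_m(C)\ \le\ nW\min(m,C).$$

*Proof.* Let $C'=\min(m-1,C)$. Player 0's strategy from Lemma 1 for capacity $C'$ needs $C'+1\le m$ memory states. If she uses it with capacity $C$, all levels are shifted by $C-C'$. So $C-\mathrm{AE}_m(C)\ge C'-\mathrm{AE}(C')$, and Corollary 1 gives the lower bound.

Now take any safe strategy with $m$ memory states. Along a recharge-free stretch of a play, no two consuming edges start from the same pair of vertex and memory state. Otherwise Player 1 could repeat the part between them until the level is negative. So the level never drops below $C-nmW$, and it never drops below $0$ either. ∎

Hence, up to constant factors, the linear tradeoff between memory and average found in the example of [14] occurs in every game of positive index. In a game of index zero, no amount of memory keeps the average more than a constant below the capacity.

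## 6 Conclusion

We showed that one number describes a feasible recharge game with a large battery, simultaneously for all non-decreasing costs of the energy level. If this index is positive and finite, it is rational and the optimal average cost is asymptotically an expectile. For the average energy itself, this gives a square-root law with bounded error, and bounds on the tradeoffs with capacity and memory.

The exact complexity of Problem 1 remains open. It is at least as hard as solving mean-payoff games, and our pseudo-polynomial algorithm only approximates the index. We also do not know whether the constant $K$ in Theorem 1 can be polynomial in $n$ and $W$. Finally, our results do not cover non-monotone costs, such as those that also penalize deep discharge, or games with several batteries.
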